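\documentclass[12pt]{article}
\usepackage[british]{babel}
\usepackage{amssymb, amsmath, amsthm}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage[semicolon,round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\bA}{\mathbf{A}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}

\title{A short proof of the uniqueness theorem for lexicographically optimal completions of pairwise comparison matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent
``\emph{Furthermore, if $X$ is also convex, we are assured that the lexicographic maximum of $X$ is unique.}''
\begin{flushright}
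\small \citep[Section~3]{AbernethySchapireSyed2024}
\end{flushright}

\begin{abstract}
\noindent
A theorem of \'Agoston and Csat\'o states that an incomplete pairwise comparison matrix has a unique lexicographically optimal completion exactly when the graph of its known entries is connected. This note gives a short, self-contained proof, which also establishes existence. The logarithmic triad residuals of the optimal completions form a non-empty set that is both convex and finite, hence a single point. The optimal completions are therefore the rescalings of one matrix by weights that are constant on each component of the graph, and both directions of the theorem follow at once.

\medskip\noindent
\textbf{\emph{MSC} class}: 90B50, 91B08

\medskip\noindent
\textbf{\emph{JEL} classification number}: C44, D71
\end{abstract}

\section{Introduction} \label{Sec1}

\subsubsection*{Missing comparisons and triads}

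The gaps in a pairwise comparison matrix are commonly filled so as to make the result as consistent as possible. For the eigenvalue and the logarithmic least squares criteria, the best filling is unique precisely if the known comparisons form a connected graph \citep{BozokiFulopRonyai2010}. \citet{AgostonCsato2024} introduce a third criterion, modelled on the nucleolus \citep{Schmeidler1969}: list the inconsistencies of all triads from worst to best, and minimise the list lexicographically. Their Theorem~1 says that connectedness again characterises uniqueness. The method has since been studied axiomatically \citep{Csato2024} and surveyed \citep{CsatoBozoki2026}, but I know of no other proof of the theorem.

\subsubsection*{Earlier arguments}

The original proof has three parts. For necessity, the matrix is split into blocks and four types of triads are checked. For sufficiency, the worst triad on which two optimal completions disagree is selected, and the triads are divided into three classes to show that a convex combination would be better. An induction along a path of the graph then carries the equality from the triads to the entries.

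The middle part has many relatives. A lexicographic min-max problem on a convex set is well known to have at most one optimal outcome vector; versions include the strict Chebyshev approximation of \citet{Rice1962} and the nucleolus itself. A concise recent treatment is \citet[Theorems~1 and 2]{AbernethySchapireSyed2024}. There, existence comes from nested optimisation and a lemma on the continuity of sorted coordinates. Uniqueness is proved separately, by sorting one optimum, breaking ties according to another, and comparing their midpoint with them coordinate by coordinate.

\subsubsection*{The main contribution}

The proof below dispenses with this separate argument. If the nested optimisation is applied to the \emph{sums} of the largest logarithmic inconsistencies, it produces a non-empty convex set. The points of this set differ only in the order and the signs of their coordinates, so there are finitely many of them, and thus only one. No critical triad is selected, no ties are treated, and no better completion is constructed. A single rescaling formula then replaces both the block decomposition and the induction along a path. The proof also supplies two things that the original does not spell out: the existence of an optimum, and the equality of signed rather than absolute residuals (Remark~\ref{Rem2}).

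The ingredients are borrowed. Nested optimisation goes back at least to \citet{Schmeidler1969}. Sums of the largest outcomes are a standard device for computing lexicographic optima \citep{OgryczakSliwinski2006}. Logarithms and the rescaling of a block are used by \citet{AgostonCsato2024}. The rescaling formula is the familiar representation of a consistent matrix by ratios \citep{Saaty1977}, applied to the entrywise quotient of two completions; for the uniqueness of consistent completions on connected graphs, see also \citet[Theorem~6]{FurtadoJohnson2025}. What is offered here is their combination with the finiteness observation. I have not seen that observation used for this purpose, although it is elementary enough to be folklore.

\subsubsection*{Structure}

Section~\ref{Sec2} recalls the definitions. Section~\ref{Sec3} contains the theorem, its entire proof, and an illustration. Section~\ref{Sec4} concludes.

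\section{Preliminaries} \label{Sec2}

The setting is that of \citet{AgostonCsato2024}. There are $n$ alternatives and $N = \binom{n}{3}$ triples $i<j<k$, called \emph{triads}.

\begin{definition}
\emph{Pairwise comparison matrix}:
A \emph{pairwise comparison matrix} is a positive $n \times n$ matrix $\bX = [x_{ij}]$ with $x_{ij} x_{ji} = 1$ for all $i,j$.
\end{definition}

\begin{definition}
\emph{Incomplete matrix and completion}:
In an \emph{incomplete pairwise comparison matrix} $\bA = [a_{ij}]$, some off-diagonal pairs $a_{ij}, a_{ji}$ may be missing. A \emph{completion} of $\bA$ is a pairwise comparison matrix that agrees with all known entries of $\bA$.
\end{definition}

\begin{definition}
\emph{Graph representation}:
The \emph{graph} $G$ of $\bA$ has vertices $1, \dots, n$, and distinct vertices $i,j$ are adjacent exactly when $a_{ij}$ is known.
\end{definition}

\begin{definition}
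\emph{Lexicographically optimal completion}:
Let $\theta_1(\bX) \geq \dots \geq \theta_N(\bX)$ be the triad inconsistencies
\[
TI_{ijk}(\bX) = \max \left\{ \frac{x_{ij} x_{jk}}{x_{ik}}, \frac{x_{ik}}{x_{ij} x_{jk}} \right\}, \qquad i<j<k,
\]
in sorted order. A completion $\bX$ of $\bA$ is \emph{lexicographically optimal}, or briefly \emph{optimal}, if $(\theta_1(\bX), \dots, \theta_N(\bX))$ is lexicographically minimal over all completions of $\bA$.
\end{definition}

One further piece of notation is convenient.

\begin{definition}
\emph{Residual vector}:
For any $i,j,k$, put
\[
r_{ijk}(\bX) = \log (x_{ij} x_{jk} x_{ki}).
\]
The \emph{residual vector} $\br(\bX) \in \mathbb{R}^N$ consists of these numbers for $i<j<k$.
\end{definition}

Thus $\log TI_{ijk} = |r_{ijk}|$. Swapping two indices changes the sign of $r_{ijk}$, and a repeated index makes it zero, so $\br(\bX)$ determines $r_{ijk}(\bX)$ for all $i,j,k$.

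\section{Existence and uniqueness of the lexicographically optimal completion} \label{Sec3}

\begin{theorem} \label{Theo1}
Every incomplete pairwise comparison matrix $\bA$ has a lexicographically optimal completion. It has exactly one if and only if its graph $G$ is connected.
\end{theorem}

\begin{proof}
I. \emph{There is exactly one optimal residual vector.}
The vector $\br(\bX)$ of a completion is an affine function of the logarithms of the entries filled in above the diagonal, and these range freely over $\mathbb{R}$. So the residual vectors of all completions form an affine subspace $R_0$ of $\mathbb{R}^N$. For $p = 1, \dots, N$, let $R_p$ be the set of minimisers over $R_{p-1}$ of the norm
\[
s_p(\bu) = \max_{|S| = p} \, \sum_{\ell \in S} |u_\ell|,
\]
the sum of the $p$ largest of $|u_1|, \dots, |u_N|$. A norm attains its minimum on any non-empty closed subset of $\mathbb{R}^N$, and the minimisers are the intersection of that subset with a closed ball. Hence every $R_p$ is non-empty, closed and convex.

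We have $s_p(\br(\bX)) = \log \theta_1(\bX) + \dots + \log \theta_p(\bX)$, and taking logarithms and partial sums preserves the lexicographic order. Therefore a completion $\bX$ is optimal if and only if $\br(\bX) \in R_N$; in particular, one exists. The points of $R_N$ share the values of $s_1, \dots, s_N$, so they differ only in the order and the signs of their coordinates. Thus $R_N$ is finite. Being convex, it is a single point.

\medskip
II. \emph{The completions with this residual vector.}
Fix an optimal completion $\bX$. A pairwise comparison matrix $\bY$ satisfies $\br(\bY) = \br(\bX)$ if and only if, for some positive vector $\bw$,
\begin{equation} \label{eq1}
y_{ij} = x_{ij} \, \frac{w_i}{w_j} \qquad \text{for all } i,j.
\end{equation}
Indeed, the weights cancel around any triad; conversely, $r_{ij1}(\bY) = r_{ij1}(\bX)$ is equation~\eqref{eq1} with $w_i = y_{i1} / x_{i1}$.

The matrix \eqref{eq1} is a completion of $\bA$ exactly when $w_i = w_j$ on every edge of $G$. By Step~I, the optimal completions are therefore the matrices \eqref{eq1} with $\bw$ constant on each component of $G$. Since $\bY = \bX$ exactly when $\bw$ is constant, they all equal $\bX$ if and only if $G$ has one component.
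\end{proof}

\begin{example}
Take the matrix of \citet[Example~2]{AgostonCsato2024}, where $n=4$, $a_{12} = 2$, $a_{23} = a_{34} = 1$, $a_{24} = 8$, and $a_{13}$, $a_{14}$ are missing. With logarithms to base two and the triads in the order $123$, $124$, $134$, $234$,
\[
\br(\bX) = \left( 1 - \log x_{13},\; 4 - \log x_{14},\; \log x_{13} - \log x_{14},\; -3 \right).
\]
So $R_0$ is the plane given by $-u_1 + u_2 - u_3 = 3$ and $u_4 = -3$, and $R_1$ is the polygon in it where $|u_1|, |u_2|, |u_3| \leq 3$. On this polygon, $s_2(\bu) = 3 + \max \{ |u_1|, |u_2|, |u_3| \} \geq 4$, with equality only at $(-1, 1, -1, -3)$. This point gives $x_{13} = 4$ and $x_{14} = 8$.
\end{example}

\begin{remark} \label{Rem1}
The proof describes all optimal completions. If $G$ has $c$ components, they form a family with $c-1$ free positive parameters: one weight for each component, up to a common factor.
\end{remark}

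\begin{remark} \label{Rem2}
It matters that Step~I determines the signed residuals. The inconsistency of a triad and two of its entries do not determine the third: if $x_{12} = x_{23} = 1$, then $x_{13} = 2$ and $x_{13} = 1/2$ both give $TI_{123} = 2$. The original proof derives only the equality of the values of $TI$ before its induction along a path, so it needs one more midpoint argument to exclude such a reversal. Here, the finiteness of $R_N$ deals with signs and order together.
\end{remark}

\section{Conclusions} \label{Sec4}

The theorem of \'Agoston and Csat\'o rests on two elementary facts: a finite convex set has at most one point, and the triad residuals determine a pairwise comparison matrix up to rescaling. The graph plays no part in the optimisation. It only decides which rescalings preserve the known entries.

Step~I uses nothing about $R_0$ except that it is non-empty, closed and convex. This is still true if the missing entries are confined to $[1/9, 9]$, because $R_0$ is then the affine image of a box. By \eqref{eq1}, a connected graph guarantees a unique optimal completion in that restricted problem as well.

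\end{document}
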